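\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\bar E}
\newcommand{\bP}{\bar P}
\newcommand{\bM}{\bar M}
\newcommand{\bl}{\bar\lambda}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[A sharp moment condition for the SMP]{A sharp moment condition for the stochastic maximum principle for Markov chains of mean-field type}
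\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 49K45, 60H10, 60J27}
\keywords{Mean-field, nonlinear Markov chain, unbounded intensities, backward SDEs, stochastic maximum principle}

\begin{abstract}
We study the necessary stochastic maximum principle (SMP) for Markov chains of mean-field type with unbounded intensities. Let $\cI$ be the sum, over the jumps of the chain, of the squared logarithmic derivative of the intensity with respect to the mean field. Suppose that the mean field is the mean of an observable whose running supremum is in $L^r$, $1<r\le\infty$. For a finite-dimensional mean field, we prove that the adjoint equation is solvable for every path-dependent terminal cost in $L^r$ if and only if $\sqrt{\cI}\in L^{\gamma}$, where $1/r+1/\gamma=1$. We then prove the SMP under the local version of this condition, assuming locally uniform non-explosion and $L^r$ bounds, and that the mean field opens no closed transition. The action set is arbitrary, and the intensities may depend on the path and on the whole marginal law. In this setting, for bounded data and bounded logarithmic derivatives, half a moment of the number of jumps is enough. For every $r$, the SMP is false below the critical moment: the adjoint equation can have a unique solution while the unique optimal control strictly minimizes the Hamiltonian that it should maximize.
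\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper determines how much integrability the stochastic maximum principle (SMP) needs when one minimizes
\[
J(u)=E^u\left[\int_0^T f(t,x,m(t),u(t))\,dt+h(x,m(T))\right],\qquad m(t)=E^u[\kappa(x(t))].
\]
Here $x$ is a pure jump process on a countable set. Under $P^u$, it jumps to the state $j$ with intensity
\[
\lambda_j(t,x,m(t),u(t)).
\]
In population models and chemical kinetics, neither $\lambda$ nor $\kappa$ is bounded. The standard example is the mean-field Schl\"ogl model \cite{NP,FZ}, whose rates are polynomials of degree up to three and for which $\kappa(i)=i$.

Choutri, Djehiche and Tembine \cite{CDT} constructed such chains for a class of unbounded intensities. Choutri and Tembine \cite{CT} then took the density of $P^u$ as the state variable, which brings the problem close to the mean-field SMP of \cite{BDL}, and wrote down the adjoint backward stochastic differential equation (BSDE). They solve this BSDE under boundedness assumptions, and state the necessary conditions without proof. They leave open whether boundedness can be relaxed when the mean field enters the intensities \cite[Remark 3.2(iii)]{CT}. The obstacle is that the comparison theorem is not available for this BSDE. Among later works, \cite{Cec} treats mean-field control on finite state spaces, and \cite{CTZ} proves an SMP in weak formulation for conditional McKean--Vlasov diffusions. We know of no earlier answer to the question in \cite{CT}.

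The answer is given by one random variable. If $T_1,\dots,T_N$ are the jump times and $y$ denotes the mean-field argument, put
\[
\cI=\sum_{k=1}^N\big\|\partial_y\log\lambda_{x(T_k)}(T_k)\big\|^2 ,
\]
evaluated along the control under consideration. Let $1<r\le\infty$ and $1/r+1/\gamma=1$. Assume that the coefficients are continuously differentiable in $y$, that the intensities are locally bounded, and that $\sup_t\|\kappa(x(t))\|\in L^r$. We prove three results.

\begin{enumerate}
\item If $\sqrt{\cI}\in L^\gamma$, the adjoint equation has a unique solution for all data in $L^r$. For a finite-dimensional mean field the converse holds for each individual chain: solvability for every path-dependent terminal cost in $L^r$ forces $\sqrt{\cI}\in L^\gamma$ (Theorem \ref{adjoint-thm}).
\item An optimal control satisfies the SMP if the same condition holds with the derivative replaced by its local supremum. We also assume that non-explosion and the $L^r$ bounds are locally uniform, and that a small change of the mean field opens no closed transition (Theorem \ref{smp}). The condition on $\cI$ is imposed under the optimal law only. The mean field may be the whole marginal law, a case set aside in \cite{CT}.
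\item Within this setting, suppose that $\partial_y\log\lambda$ is bounded and that $N$ has a moment of order $\theta$. The SMP holds for all such problems if and only if
\[
\frac1r+\frac1{2\theta}\le1
\]
(Corollary \ref{threshold}). When the inequality fails, there is a time-homogeneous example in which the adjoint equation has a unique solution and the maximum condition is violated almost everywhere.
\end{enumerate}

For bounded data the threshold is therefore $E\sqrt N<\infty$, and the expected number of jumps may be infinite. For chains and data of linear growth it is a moment of order $3/2$ of the initial law. Polynomial reaction networks with locally uniform moment bounds are covered as well.

The main idea is that the mean-field term of the adjoint equation is the covariation of two martingales. One is the adjoint martingale, and the other is the derivative of the log-likelihood. This covariation can be estimated by duality, with no comparison theorem. For bounded data the duality is that of $H^1$ and $BMO$, and the exponent $1/2$ is the one in the extension of Wald's identity by Burkholder and Gundy \cite{BG}.

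Several other ingredients have precedents. Fefferman's inequality was applied to BSDEs in \cite{DT}. Our linear response operator is related to the operator in the fluctuation theorems of \cite{Sz,ST}. Lemma \ref{expansion} is an $L^\gamma$ counterpart of the statistical argument that differentiates expectations from differentiability in quadratic mean \cite{IH}. Combining chattering controls with a fixed point theorem is classical \cite{Wa}.

Section 2 collects the facts on jump processes and martingales that we need. Section 3 treats the adjoint equation and then the SMP. Section 4 contains the counterexample, chains of linear growth and the Schl\"ogl model.

\section{Preliminaries}

Let $I=\{0,1,2,\dots\}$. Any countable state space reduces to this one by enumeration. Let $\Omega$ be the set of right-continuous paths from $[0,T]$ to $I$ with finitely many jumps, let $x$ be the coordinate process, and let $(\F_t)$ be its filtration. The jump times are $0<T_1<\dots<T_N\le T$. We put $T_0=0$, and $T_k=\infty$ for $k>N$. The number of jumps into $j$ during $(0,t]$ is $N_j(t)$. Set
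\[
\tau_n:=T_n\wedge\inf\{t:\ x(t)>n\}.
\]
Every path has $\tau_n>T$ for large $n$. For a predictable family $\varphi=(\varphi_j(t))_{j\in I}$, we write $\varphi[k]:=\varphi_{x(T_k)}(T_k)$ for its value at the $k$th jump.

An \emph{intensity} is a nonnegative predictable family $\lambda$ with $\lambda_j(t)=0$ for $j=x(t^-)$. It is \emph{locally bounded} if $|\lambda|:=\sum_j\lambda_j$ is bounded on each stochastic interval $(0,\tau_n]$. Fix an initial law $\xi$. Let $\mm$ be the $\sigma$-finite measure on $\Omega$ that is counting measure in $N$ and in the visited states, and Lebesgue measure in the jump times. For a locally bounded intensity put
\begin{equation}\label{density}
D^\lambda:=\xi(x(0))\prod_{k=1}^N\lambda[k]\;\exp\Big(-\int_0^T|\lambda(t)|\,dt\Big).
\end{equation}
The measure $D^\lambda\mm$ has mass at most one, and the missing mass is the probability of explosion. A probability measure on $\Omega$ with initial law $\xi$ and intensity $\lambda$ exists if and only if the mass is one. It then equals $D^\lambda\mm$; see \cite{Ja,Br}.

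Let $\bP$ be such a probability measure, with intensity $\bl$ and density $\bar D$. Norms $\|\cdot\|_r$ of random variables refer to $\bP$. Throughout,
\[
1<r\le\infty,\qquad \frac1r+\frac1\gamma=1 .
\]
Set $\bM_j(t):=N_j(t)-\int_0^t\bl_j(s)\,ds$ and $\varphi\cdot\bM:=\sum_j\int\varphi_j\,d\bM_j$. For $\varphi\ge0$ we have the compensation formula
\begin{equation}\label{comp}
\bE\sum_{k=1}^N\varphi[k]=\bE\int_0^T\sum_j\varphi_j\bl_j\,dt .
\end{equation}
Define
\[
\tn{\varphi}:=\Big\|\Big(\sum_{k=1}^N|\varphi[k]|^2\Big)^{1/2}\Big\|_\gamma .
\]
If this is finite, then $\bE\sum_{k\le n\wedge N}|\varphi[k]|\le\sqrt n\,\tn{\varphi}$, so $\varphi\cdot\bM$ is a well-defined local martingale. The Burkholder--Davis--Gundy inequality, which includes the case $\gamma=1$, gives
\begin{equation}\label{bdg}
\Big\|\sup_t|\varphi\cdot\bM(t)|\Big\|_\gamma\le c\,\tn{\varphi}.
\end{equation}
In particular, $\varphi\cdot\bM$ is a martingale.

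Let $\bE_{t,j}$ denote integration over the paths that agree with $x$ on $[0,t)$, are in the state $j$ at time $t$, and continue with intensity $\bl$. For an integrable random variable $G$, the martingale representation theorem \cite{Ja,Br} reads
\begin{equation}\label{rep}
\bE[G\,|\,\F_t]=\bE[G\,|\,\F_0]+q^G\cdot\bM(t),\qquad q^G_j(t):=\bE_{t,j}[G]-\bE_{t,x(t^-)}[G].
\end{equation}
The integrand is unique $\bl_j\,dt\,d\bP$-a.e. When $G$ is defined on all of $\Omega$, the explicit formula also assigns values to transitions with $\bl_j(t)=0$, wherever the integrals exist. We call these transitions \emph{closed}, and we always use this version of $q^G$.

\begin{lemma}\label{duality}
If $G\in L^r(\bP)$ and $\tn{\varphi}<\infty$, then
\begin{gather}
\bE\int_0^T\sum_j|\varphi_jq^G_j|\,\bl_j\,dt\le c\,\|G\|_r\,\tn{\varphi},\label{dual-1}\\
\bE\big[G\;\varphi\cdot\bM(T)\big]=\bE\int_0^T\sum_j\varphi_jq^G_j\,\bl_j\,dt .\label{dual-2}
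\end{gather}
\end{lemma}

\begin{proof}
Put $X=q^G\cdot\bM$ and $Z=\varphi\cdot\bM$. By \eqref{comp}, the left side of \eqref{dual-1} is $\bE\int|d[X,Z]|$. For $r<\infty$ this is at most $\|[X]_T^{1/2}\|_r\tn{\varphi}$, and $\|[X]_T^{1/2}\|_r\le c\|G\|_r$ by the inequalities of Burkholder and Doob. For $r=\infty$ we use Fefferman's inequality \cite[Chapter VII]{DM},
\[
\bE\int_0^T|d[X,Z]|\le c\,\|X\|_{BMO}\,\bE\big[[Z]_T^{1/2}\big],
\]
together with $\|X\|_{BMO}\le c\|G\|_\infty$. In both cases the local martingale $XZ-[X,Z]$ is dominated by an integrable variable, so it has mean zero. Since $\bE[Z(T)\,|\,\F_0]=0$, this gives \eqref{dual-2}.
\end{proof}

\section{A stochastic maximum principle}

Let $Y$ be a separable Banach space, $K\subset Y$ a closed convex set and $\kappa:I\to K$. The choice $Y=\mathbb R^3$ covers the three observables of \cite{CT}. The choice $\kappa(i)=\delta_i$, in a weighted $\ell^1$ space, makes the mean field the marginal law.

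Let $U$ be a measurable space. A control is a predictable $U$-valued process. The coefficients $\lambda_j(t,x,y,v)$, $f(t,x,y,v)$ and $h(x,y)$ are jointly measurable, and the first two are predictable in $(t,x)$. They are continuously Fr\'echet differentiable in $y$ on a neighbourhood of $K$. For $y\in K$, the family $\lambda$ is an intensity, and $|\lambda|$ is finite and continuous in $y$.

For a control $u$ and $y\in C([0,T];K)$, let $D^{y,u}$ be the density \eqref{density} for the intensity $\lambda(t,x,y(t),u(t))$. Put $P^{y,u}:=D^{y,u}\mm$ and
\[
\Theta^{y,u}:=\int_0^Tf(t,x,y(t),u(t))\,dt+h(x,y(T)).
\]
We call $(u,m)$ an \emph{admissible pair} if the corresponding intensity is locally bounded, $P^{m,u}$ is a probability measure,
\[
m(t)=E^{m,u}[\kappa(x(t))],\qquad 0\le t\le T,
\]
and $\Theta^{m,u}$ is integrable. Its cost is $J(u,m):=E^{m,u}[\Theta^{m,u}]$. An \emph{optimal pair} minimizes $J$ over the admissible pairs. When $u$ determines $m$, this is the problem of the introduction. We shall not need such uniqueness.

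Fix an admissible pair $(\bar u,\bar m)$, with law $\bP$. A bar on a coefficient means evaluation along this pair. Define the $Y^*$-valued family $\sigma$ and the variable $\cI$ by
\[
\sigma_j(t):=\frac{\partial_y\lambda_j(t,x,\bar m(t),\bar u(t))}{\bl_j(t)},\qquad
\cI:=\sum_{k=1}^N\|\sigma[k]\|^2,
\]
with $\sigma_j=0$ on closed transitions. Let $\mathcal L^1$ be the Banach space of weak$^*$ measurable functions $\eta:[0,T]\to Y^*$ with $\int_0^T\|\eta\|\,dt<\infty$. Expectations in $Y^*$ are weak$^*$ integrals.

Written under $\bP$, the adjoint equation of \cite{CT} is
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
dp(t)&=\big\{\bar f(t)+\eta(t)\kappa(x(t))\big\}\,dt+\sum_jq_j(t)\,d\bM_j(t),\\
\eta(t)&=\bE\Big[\bar f_y(t)-\sum_j\bl_j(t)\sigma_j(t)q_j(t)\Big],\\
p(T)&=-\bar h-\bE[\bar h_y]\,\kappa(x(T)).
\end{aligned}\right.
\end{equation}
By a \emph{solution} we mean a triple $(p,q,\eta)$ for which $p$ is adapted, $q$ is predictable, $q\cdot\bM$ is a martingale, and the mean-field term converges absolutely:
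\[
\bE\int_0^T\sum_j\bl_j\|\sigma_j\|\,|q_j|\,dt<\infty .
\]

\begin{theorem}[Solvability of the adjoint equation]\label{adjoint-thm}
Let $(\bar u,\bar m)$ be admissible, and assume that $\kappa^*:=\sup_t\|\kappa(x(t))\|\in L^r(\bP)$.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{cond}
\bE\big[\cI^{\gamma/2}\big]<\infty .
\end{equation}
If $\int_0^T(|\bar f|+\|\bar f_y\|)\,dt+|\bar h|+\|\bar h_y\|\in L^r(\bP)$, then \eqref{adjoint} has a solution, and $\sup_t|p(t)|\in L^r(\bP)$. It is unique: $p$ up to indistinguishability, $q$ up to $\bl_j\,dt\,d\bP$-null sets, and $\eta$ up to Lebesgue null sets.
\item[(b)] Suppose that $\dim Y<\infty$ and that \eqref{adjoint}, with $f=0$ and $h=G$, has a solution for every $G\in L^r(\bP)$. Then \eqref{cond} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
We first reduce \eqref{adjoint} to a deterministic equation. Let $\mathcal D$ be the space of $G\in L^r(\bP)$ such that
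\[
|G|_\sigma:=\bE\int_0^T\sum_j\bl_j\|\sigma_j\|\,|q^G_j|\,dt<\infty .
\]
For $G\in\mathcal D$ and $\zeta\in\mathcal L^1$, put
\[
\Gamma G(t):=\bE\sum_j\bl_j(t)\sigma_j(t)q^G_j(t),\qquad R\zeta:=\int_0^T\zeta(t)\kappa(x(t))\,dt .
\]
Then $\|\Gamma G\|_{\mathcal L^1}\le|G|_\sigma$ and $|R\zeta|\le\kappa^*\|\zeta\|_{\mathcal L^1}$.

Given $\eta\in\mathcal L^1$, the first and third lines of \eqref{adjoint} have the unique solution
\begin{equation}\label{pq}
p(t)=-\bE[\Xi\,|\,\F_t]+\int_0^t\big\{\bar f(s)+\eta(s)\kappa(x(s))\big\}\,ds,\qquad q=-q^\Xi,
\end{equation}
where
\begin{equation}\label{Xi}
\Xi:=\bar\Theta+\bE[\bar h_y]\,\kappa(x(T))+R\eta .
\end{equation}
Write $\zeta=\eta-\bE[\bar f_y]$. Then $\Xi=G_0+R\zeta$, where $G_0\in L^r(\bP)$ depends only on the data. The second line of \eqref{adjoint} becomes
\begin{equation}\label{zeta}
\Xi=G_0+R\zeta\in\mathcal D,\qquad \zeta=\Gamma\Xi .
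\end{equation}

\emph{Proof of} (a). By \eqref{dual-1} and \eqref{cond}, $\mathcal D=L^r(\bP)$. For a bounded measurable $z:[0,T]\to Y$, define the score and the linear response
\[
S^z:=(\sigma z)\cdot\bM,\qquad \cA z(t):=\bE[\kappa(x(t))S^z(T)]=\bE[\kappa(x(t))S^z(t)].
\]
By \eqref{dual-2},
\begin{equation}\label{Gamma-dual}
\bE[G\,S^z(T)]=\int_0^T\Gamma G(t)\,z(t)\,dt,\qquad G\in L^r(\bP).
\end{equation}

Let $|z|_\nu:=\sup_te^{-\nu t}\|z(t)\|$. H\"older's inequality and \eqref{bdg} give
\[
|\cA z|_\nu\le c\,\|\kappa^*\|_r\,\omega(\nu)\,|z|_\nu,\qquad
\omega(\nu):=\sup_t\Big\|\Big(\sum_{T_k\le t}e^{-2\nu(t-T_k)}\|\sigma[k]\|^2\Big)^{1/2}\Big\|_\gamma .
\]
We claim that $\omega(\nu)\to0$ as $\nu\to\infty$. Take $\nu_n\to\infty$ and $t_n\to t$. Almost surely $t$ is not a jump time, so the finite sum above, evaluated at $(\nu_n,t_n)$, tends to zero. It is bounded by $\cI$. Dominated convergence and the compactness of $[0,T]$ prove the claim. From now on we fix $\nu$ such that
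\begin{equation}\label{contraction}
|\cA z|_\nu\le\tfrac14|z|_\nu .
\end{equation}

By \eqref{Gamma-dual} and Fubini's theorem, $\int(\Gamma R\zeta)z\,dt=\int\zeta\,\cA z\,dt$. We take the supremum over $|z|_\nu\le1$. As $Y$ is separable, this yields
\[
\int_0^Te^{\nu t}\|\Gamma R\zeta(t)\|\,dt\le\frac14\int_0^Te^{\nu t}\|\zeta(t)\|\,dt .
\]
Hence \eqref{zeta} has exactly one solution. The bound on $p$ follows from \eqref{pq} and Doob's inequality.

\emph{Proof of} (b). By \eqref{comp}, $|G|_\sigma=\bE\sum_k\|\sigma[k]\|\,|q^G[k]|$. If $G_n\to G$ in $L^r$, the jumps of the associated martingales converge almost surely along a subsequence. By Fatou's lemma, $\mathcal D$ is therefore complete for the norm $\|\cdot\|_r+|\cdot|_\sigma$.

By hypothesis and \eqref{zeta}, the bounded operator $\Xi\mapsto\Xi-R\Gamma\Xi$ maps $\mathcal D$ onto $L^r(\bP)$. The open mapping theorem gives a constant $C$ such that every $G\in L^r(\bP)$ can be written as
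\[
G=\Xi-R\Gamma\Xi,\qquad |\Xi|_\sigma\le C\|G\|_r .
\]
Let $Z=\varphi\cdot\bM(T)$, where $|\varphi_j|\le\|\sigma_j\|$ and $\tn{\varphi}<\infty$. By \eqref{dual-2}, $|\bE[\Xi Z]|\le|\Xi|_\sigma$. Moreover,
\[
|\bE[Z\,R\Gamma\Xi]|\le|\Xi|_\sigma\sup_t\|\bE[\kappa(x(t))Z]\|.
\]
Taking the supremum over $\|G\|_r\le1$, we obtain
\begin{equation}\label{Z}
\|Z\|_\gamma\le C\Big(1+\sup_t\big\|\bE[\kappa(x(t))Z]\big\|\Big).
\end{equation}

We remove the last term by using rapidly oscillating signs. Fix an integer $n$ and a unit vector $e\in Y$, and put
\[
W:=\big((\sigma e)\,\one_{\{t\le\tau_n,\ \|\sigma\|\le n\}}\big)\cdot\bM .
\]
The total variation of $W$ is bounded by a constant $C_n$. Let $\Delta_lW$ be its increments on a deterministic partition of $[0,T]$. We apply \eqref{Z} to $Z=\sum_l\epsilon_l\Delta_lW$, where the $\epsilon_l$ are independent symmetric signs on an auxiliary space.

For fixed $t$, we have $\bE[\kappa(x(t))Z]=\sum_l\epsilon_lc_l$, where $c_l=\bE[\kappa(x(t))\Delta_lW]$. The sum $\sum_l\|c_l\|$ is at most $C_n\bE\kappa^*$. Since $W$ has no fixed jump times, $\max_l\|c_l\|\to0$ with the mesh. As $\dim Y<\infty$, it follows that $\sum_l\epsilon_lc_l\to0$ in mean square.

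The functions $t\mapsto\bE[\kappa(x(t))Z]$ are uniformly bounded and equicontinuous, because $|Z|\le C_n$ and $t\mapsto\kappa(x(t))$ is continuous in $L^1$. So the supremum in \eqref{Z} tends to zero in $L^\gamma$ of the signs.

Now raise \eqref{Z} to the power $\gamma$ and average over the signs. Khintchine's inequality and Fatou's lemma give $\bE\big[[W]_T^{\gamma/2}\big]\le C'$, where $C'$ does not depend on $n$. Let $n\to\infty$, and let $e$ run through a basis of $Y$. This proves \eqref{cond}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] For $r=2$, condition \eqref{cond} says that the Fisher information $\bE\int_0^T\sum_j\bl_j\|\sigma_j\|^2dt$ is finite.
\item[(ii)] For $r=\infty$, it is enough that $\bE\int_0^T\sum_j\|\partial_y\bl_j\|\,dt<\infty$, since $\sqrt{\cI}\le\sum_k\|\sigma[k]\|$. No lower bound on the intensities is needed.
\item[(iii)] In \cite{CT}, $\lambda_j=g_j(1+\ell_j)$ for a reference intensity $g$, and $\sum_jg_j(\ell_j^2+|\partial_y\ell_j|^2)$ is bounded. This implies \eqref{cond} with $\gamma=1$. Indeed, the transitions with $|\bar\ell_j|\le1/2$ have finite Fisher information. The others have bounded total $g$-intensity, so the estimate in (ii) applies to them by the Cauchy--Schwarz inequality.
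\end{enumerate}
\end{remark}

Let $q$ be given by \eqref{pq} and \eqref{rep}. The Hamiltonian is
\[
H(t,v):=\sum_j\lambda_j(t,x,\bar m(t),v)\,q_j(t)-f(t,x,\bar m(t),v).
\]
Up to a term that does not depend on $v$, the Hamiltonian of \cite{CT} is $H$ multiplied by the density process.

The SMP compares $\bP$ with nearby laws, so its assumptions must be local. Fix $\delta>0$ and let $K_t:=\{y\in K:\|y-\bar m(t)\|\le\delta\}$. Let $\cY$ be the set of continuous functions $y$ with $y(t)\in K_t$ for all $t$. For $v\in U$, let $\U_v$ be the set of controls with $u(t)\in\{\bar u(t),v\}$, and put
\[
\Psi_v:=1+\kappa^*+\int_0^T\sum_{w\in\{\bar u(t),v\}}\sup_{y\in K_t}\big(|f|+\|f_y\|\big)(t,x,y,w)\,dt+\sup_{y\in K_T}\big(|h|+\|h_y\|\big)(x,y).
\]
We assume the following for every $v\in U$, with bounds that may depend on $v$.
\begin{enumerate}
\item[(A1)] For each $n$, $|\lambda(t,x,y,w)|$ is bounded over $0<t\le\tau_n$, $y\in K_t$ and $w\in\{\bar u(t),v\}$. Moreover, $P^{y,u}(\tau_n>T)\to1$ as $n\to\infty$, uniformly over $y\in\cY$ and $u\in\U_v$.
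\item[(A2)] The norm of $\Psi_v$ in $L^r(P^{y,u})$ is bounded over $y\in\cY$ and $u\in\U_v$.
\item[(A3)] If $\bl_j(t)=0$, then $\lambda_j(t,x,y,\bar u(t))=0$ for all $y\in K_t$.
\end{enumerate}
Assumptions (A1) and (A2) concern ordinary chains with a frozen mean field, and can be checked with a Lyapunov function. Assumption (A3) restricts only the mean field: an action $v$ may open a closed transition. Finally, put
\[
\rho_j(t):=\sup_{y\in K_t}\frac{\|\partial_y\lambda_j(t,x,y,\bar u(t))\|}{\bl_j(t)},\qquad \cI_\delta:=\sum_{k=1}^N\rho[k]^2,
\]
with $\rho_j=0$ on closed transitions. Then $\cI\le\cI_\delta$. Equality holds when the intensities are affine in $y$, as they are in all the examples of \cite{CT}.

\begin{theorem}[Necessary optimality conditions]\label{smp}
Let $(\bar u,\bar m)$ be an optimal pair. Assume that, for some $\delta>0$, {\rm(A1)--(A3)} hold and
\begin{equation}\label{cond-delta}
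\bE\big[\cI_\delta^{\gamma/2}\big]<\infty .
\end{equation}
Then \eqref{adjoint} has a unique solution, and for every $v\in U$
\begin{equation}\label{max}
H(t,v)\le H(t,\bar u(t)),\qquad dt\,d\bP\text{-a.e.}
\end{equation}
The series on both sides converge absolutely. If $U$ is a separable metric space and $H(t,\cdot)$ is continuous, then $H(t,\bar u(t))=\max_{v\in U}H(t,v)$, $dt\,d\bP$-a.e.
\end{theorem}

The proof rests on the differentiability of the law with respect to the mean field. The likelihood ratios need not have any moment of order greater than one, so we stop them as soon as they leave a neighbourhood of $1$.

Fix $v$, write $\Psi=\Psi_v$, and let $\|D\|_\Psi:=\int\Psi|D|\,d\mm$.

\begin{lemma}\label{expansion}
Assume {\rm(A1)--(A3)} and \eqref{cond-delta}. For each $u\in\U_v$, the map $y\mapsto D^{y,u}$ is continuous on $\cY$ for the norm $\|\cdot\|_\Psi$. Moreover, as $y=\bar m+z\in\cY$ tends to $\bar m$,
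\[
\big\|D^{y,\bar u}-\bar D-\bar D\,S^z(T)\big\|_\Psi=o\big(\sup_t\|z(t)\|\big).
\]
\end{lemma}

\begin{proof}
If $y_n\to y$, then $D^{y_n,u}\to D^{y,u}$ pointwise by \eqref{density}. All these densities have mass one, so they converge in $L^1(\mm)$ by Scheff\'e's lemma. H\"older's inequality and (A2) give convergence in $\|\cdot\|_\Psi$.

For the second assertion we argue along an arbitrary sequence for which $\eps:=\sup_t\|z(t)\|$ is positive and tends to zero. Let $\ell_j:=\lambda_j(t,x,y(t),\bar u(t))/\bl_j-1$, with $\ell_j=0$ on closed transitions. Then $|\ell_j|\le\eps\rho_j$. By (A3), $D^{y,\bar u}=L(T)\bar D$, where
\[
L=1+(L^-\ell)\cdot\bM,\qquad L^-(t):=L(t^-).
\]
By (A1), $L$ is a martingale. Put
\[
\tau:=\inf\{t:|L(t)-1|\ge1/2\},\qquad A:=\{\tau\le T\}.
\]
By \eqref{bdg}, $\|\sup_t|L(t\wedge\tau)-1|\|_\gamma\le c\,\eps\tn{\rho}$. Hence $\bP(A)\to0$, and $\sup_t|L(t)-1|\to0$ in probability.

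Next, $L(\cdot\wedge\tau)-1-S^z=\eps\,\varphi\cdot\bM$, where
\[
\varphi:=\eps^{-1}\big(\one_{\{t\le\tau\}}L^-\ell-\sigma z\big),\qquad|\varphi|\le3\rho .
\]
Since $\lambda_j$ is differentiable, each $\varphi[k]$ tends to zero in probability. There are finitely many jumps, so \eqref{cond-delta} and dominated convergence give $\tn{\varphi}\to0$. Thus
\begin{equation}\label{stopped}
\|L(T\wedge\tau)-1-S^z(T)\|_\gamma=o(\eps).
\end{equation}

It remains to show that $A$ is negligible under both laws. Split the integrand of $S^z$ according to the set $B_n=\{t\le\tau_n,\ \rho_j\le n\}$. The part on $B_n$ is bounded pathwise by $C_n\eps$. Therefore
\[
\eps^{-1}\|\one_AS^z(T)\|_\gamma\le C_n\bP(A)^{1/\gamma}+c\,\tn{\rho\one_{B_n^c}} .
\]
Letting first $\eps\to0$ and then $n\to\infty$ shows that the left side tends to zero. With \eqref{stopped}, this gives $\|\one_A(L(\tau)-1)\|_\gamma=o(\eps)$. On $A$ we have $1+L(\tau)\le5|L(\tau)-1|$. Hence
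\[
\|\one_A(1+L(\tau))\|_\gamma=o(\eps),\qquad
P^{y,\bar u}(A)=\bE[\one_AL(\tau)]\le\bE[\one_A(1+L(\tau))^\gamma]=o(\eps^\gamma).
\]
Finally, by H\"older's inequality under each of the two laws,
\begin{align*}
\bE\big[\Psi\,|L(T)-1-S^z(T)|\big]\le{}&\|\Psi\|_r\Big(\|L(T\wedge\tau)-1-S^z(T)\|_\gamma+\|\one_AL(\tau)\|_\gamma\Big)\\
&+\|\Psi\|_{L^r(P^{y,\bar u})}\,P^{y,\bar u}(A)^{1/\gamma}.
\end{align*}
By (A2), the right side is $o(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smp}]
Theorem \ref{adjoint-thm}(a) provides the adjoint triple, and we keep the notation of its proof. Fix $v\in U$, integers $k\ge0$ and $n_0\ge1$, and a predictable set
\[
B\subset(T_k,T_{k+1}]\cap(0,\tau_{n_0}].
\]

\emph{Step 1. The variations.} For a measurable $a:[0,T]\to\{0,1\}$, let $u^a$ equal $v$ where $a\one_B=1$, and $\bar u$ elsewhere. Write $D^{y,a}$ and $\Theta^{y,a}$ for the corresponding density and cost. Put
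\[
\Lambda^{y,a}:=\int_0^Ta(t)\one_B(t)\big(|\lambda(t,x,y(t),v)|-|\lambda(t,x,y(t),\bar u(t))|\big)\,dt .
\]
By (A1), $\Lambda^{y,a}$ is bounded uniformly in $y$ and $a$. At most one jump falls in $B$, so \eqref{density} gives
\begin{equation}\label{Da}
D^{y,a}=e^{-\Lambda^{y,a}}\Big[\big(1-a(T_{k+1})\big)D^{y,0}+a(T_{k+1})\,e^{\Lambda^{y,1}}D^{y,1}\Big].
\end{equation}
If $T_{k+1}=\infty$, then $D^{y,0}=e^{\Lambda^{y,1}}D^{y,1}$, and the value given to $a(T_{k+1})$ is irrelevant.

For a constant $a=\eps\in(0,1)$, we take \eqref{Da} as the definition of $D^{y,\eps}$, and put $\Theta^{y,\eps}:=(1-\eps)\Theta^{y,0}+\eps\Theta^{y,1}$. In both cases, define
\[
\Phi^a(y)(t):=\int\kappa(x(t))D^{y,a}\,d\mm,\qquad J^a(y):=\int\Theta^{y,a}D^{y,a}\,d\mm .
\]
A fixed point $y$ of $\Phi^a$, with $a$ taking values in $\{0,1\}$, gives an admissible pair $(u^a,y)$.

Let $\Lambda:=\Lambda^{\bar m,1}$ and
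\[
\dot D:=e^{\Lambda}D^{\bar m,1}-\bar D-\Lambda\bar D .
\]
Expand \eqref{Da} in $\eps$ and apply both parts of Lemma \ref{expansion}. For $y=\bar m+z$ we get
\begin{equation}\label{D-exp}
\big\|D^{y,\eps}-\bar D-\bar DS^z(T)-\eps\dot D\big\|_\Psi=o(|z|_\nu+\eps).
\end{equation}
In particular, uniformly on $[0,T]$,
\[
\Phi^\eps(y)-\bar m=\cA z+\eps b+o(|z|_\nu+\eps),\qquad b(t):=\int\kappa(x(t))\dot D\,d\mm .
\]
Let $c_1:=8|b|_\nu+1$ and
\[
\mathcal B_\eps:=\{y\in C([0,T];K):|y-\bar m|_\nu\le c_1\eps\}.
\]
For small $\eps$ we have $\mathcal B_\eps\subset\cY$ and, by \eqref{contraction},
\begin{equation}\label{half-ball}
|\Phi^\eps(y)-\bar m|_\nu\le c_1\eps/2,\qquad y\in\mathcal B_\eps .
\end{equation}

\emph{Step 2. Admissible competitors.} The functions $t\mapsto E^{y,u}[\kappa(x(t))]$, for $y\in\cY$ and $u\in\U_v$, form a relatively compact subset of $C([0,T];K)$. Indeed, by (A1), (A2) and H\"older's inequality, they are approximated uniformly, as $n\to\infty$, by
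\[
t\mapsto E^{y,u}[\kappa(x(t))\one_{\{\tau_n>T\}}].
\]
For fixed $n$, these functions are uniformly bounded and uniformly Lipschitz, and take values in a finite-dimensional space. Let $\mathcal C$ be the closed convex hull of the original family. It is compact and contains $\bar m$.

Fix a small $\eps$. Let $a_n(t)=1$ if the fractional part of $nt$ is less than $\eps$, and $a_n(t)=0$ otherwise. Then $a_n\to\eps$ weak$^*$ in $L^\infty(0,T)$. We claim that
\begin{equation}\label{chatter}
\Phi^{a_n}(y_n)\to\Phi^\eps(y)\ \text{ uniformly},\qquad J^{a_n}(y_n)\to J^\eps(y),\qquad\text{whenever $y_n\to y$ in $\cY$.}
\end{equation}

To see this, consider the terms of \eqref{Da}. The exponents converge boundedly and pointwise. The densities $D^{y_n,0}$ and $D^{y_n,1}$ converge in $\|\cdot\|_\Psi$. Since $\mm$ is Lebesgue measure in the jump times, $a_n(T_{k+1})\to\eps$ weak$^*$ on $\{T_{k+1}\le T\}$.

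So $D^{y_n,a_n}\to D^{y,\eps}$ weakly in $L^1(\Psi\,d\mm)$, and these densities are dominated by a sequence that converges in norm. The costs $\Theta^{y_n,a_n}$ are bounded by $\Psi$, and converge to $\Theta^{y,\eps}$ wherever $\Psi<\infty$. This gives the second limit in \eqref{chatter}, and the first one for each $t$. Compactness of $\mathcal C$ makes the first limit uniform.

By \eqref{half-ball}, \eqref{chatter} and compactness, $\Phi^{a_n}$ maps $\mathcal C\cap\mathcal B_\eps$ into itself for large $n$. It is continuous by Lemma \ref{expansion}. Schauder's theorem gives a fixed point $y_n$, and optimality gives $J^{a_n}(y_n)\ge J(\bar u,\bar m)$. Passing to a convergent subsequence, we find $y^\eps=\bar m+z^\eps$ such that
\begin{equation}\label{relaxed}
|z^\eps|_\nu\le c_1\eps,\qquad\Phi^\eps(y^\eps)=y^\eps,\qquad J^\eps(y^\eps)\ge J(\bar u,\bar m).
\end{equation}

\emph{Step 3. Elimination of the mean field.} Write $z=z^\eps$ and $Q:=\bar DS^z(T)+\eps\dot D$. Put
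\[
\Delta f:=f(t,x,\bar m(t),v)-\bar f(t),\qquad\Delta\lambda_j:=\lambda_j(t,x,\bar m(t),v)-\bl_j(t).
\]
By \eqref{D-exp} and \eqref{relaxed}, uniformly in $t$,
\begin{equation}\label{z}
z(t)=\int\kappa(x(t))Q\,d\mm+o(\eps).
\end{equation}
We also have $|\Theta^{y^\eps,\eps}-\bar\Theta|\le C\eps\Psi$. Hence \eqref{D-exp} and dominated convergence give
\begin{align*}
J^\eps(y^\eps)-J(\bar u,\bar m)={}&\int\bar\Theta\,Q\,d\mm+\int_0^T\bE[\bar f_y]\,z\,dt+\bE[\bar h_y]\,z(T)\\
&+\eps\,\bE\int_0^T\one_B\Delta f\,dt+o(\eps).
\end{align*}
By \eqref{Xi} and \eqref{z}, the first three terms on the right add up to
\[
\int\Xi\,Q\,d\mm-\int_0^T\zeta z\,dt+o(\eps).
\]
By \eqref{Gamma-dual} and \eqref{zeta}, $\bE[\Xi S^z(T)]=\int_0^T\zeta z\,dt$. All terms containing $z$ therefore cancel. We divide by $\eps$ and use \eqref{relaxed} to obtain
\begin{equation}\label{variational}
\int\Xi\,\dot D\,d\mm+\bE\int_0^T\one_B\Delta f\,dt\ge0 .
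\end{equation}

\emph{Step 4. The Hamiltonian.} The function $e^\Lambda D^{\bar m,1}-\bar D$ vanishes unless the $(k+1)$st jump falls in $B$. In that case it is given by \eqref{density} for $\bl$, with the factor $\bl[k+1]$ replaced by $\Delta\lambda[k+1]$. Integrate first over the path after this jump, and then over the time and target of the jump. This gives
\[
\int\Xi\,\big(e^\Lambda D^{\bar m,1}-\bar D\big)\,d\mm=\bE\int_0^T\one_B\sum_j\Delta\lambda_j\,\bE_{t,j}[\Xi]\,dt .
\]
Conditioning on the past at time $t$ gives
\[
\bE[\Lambda\Xi]=\bE\int_0^T\one_B\sum_j\Delta\lambda_j\,\bE_{t,x(t^-)}[\Xi]\,dt .
\]
Since $|\Xi|\le C\Psi$, the same computations remain finite when $\Xi$ is replaced by $|\Xi|$ and $\Delta\lambda_j$ by $\lambda_j(t,x,\bar m,v)+\bl_j$. This justifies the use of Fubini's theorem and proves the absolute convergence.

As $q=-q^\Xi$, inequality \eqref{variational} now reads
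\[
\bE\int_0^T\one_B\big(H(t,v)-H(t,\bar u(t))\big)\,dt\le0 .
\]
Take for $B$ the part of $(T_k,T_{k+1}]\cap(0,\tau_{n_0}]$ on which $H(t,v)>H(t,\bar u(t))$. Letting $k$ and $n_0$ vary proves \eqref{max}. The last assertion follows by applying \eqref{max} to a countable dense set of actions.
\end{proof}

\begin{corollary}[The moment threshold]\label{threshold}
Let $1<r\le\infty$ and $\theta>0$. Consider the optimal pairs of all problems for which {\rm(A1)--(A3)} hold, $\|\partial_y\lambda_j\|\le C\lambda_j$ for some constant $C$, and $\bE[N^\theta]<\infty$. The conclusion of Theorem \ref{smp} holds for all of them if and only if
\[
\frac1r+\frac1{2\theta}\le1 .
\]
\end{corollary}

\begin{proof}
The inequality means that $\theta\ge\gamma/2$. We have $\rho\le Ce^{C\delta}$, so $\cI_\delta\le C^2e^{2C\delta}N$, and Theorem \ref{smp} applies. Example 1 below gives a counterexample for each $\theta<\gamma/2$.
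\end{proof}

\begin{remark}
Theorem \ref{smp} is a necessary condition. We make no claim about the existence of optimal controls or about the sufficiency of \eqref{max}. The two converse statements are of different kinds. Theorem \ref{adjoint-thm}(b) concerns each individual chain, and shows that the adjoint equation breaks down for some cost. Corollary \ref{threshold} concerns a class of chains, and its counterexample shows that solving the adjoint equation does not by itself justify the SMP.
\end{remark}

\section{Examples}

The first example completes the proof of Corollary \ref{threshold}. The other two apply Theorem \ref{smp} to models with unbounded intensities and observables.

\subsection*{Example 1. An optimal control that minimizes the Hamiltonian}

Let $0<\theta<\gamma/2$. Choose $\alpha\in(1/2,1)$ and $\theta'$ with
\[
\theta<\theta'<(1-\alpha)\gamma .
\]
Take $T=1$, $U=[0,1/2]$, $K=[-1,1]$ and a large integer $n_0$. The state is $(x_1,x_2,x_3)$, and $\kappa=x_1$. The coordinates are independent at time zero and evolve as follows.
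\begin{itemize}
\item The coordinate $x_1\in\{-1,1\}$ starts from the uniform law, and changes sign with intensity $1-vx_1$.
\item The coordinate $x_2$ is constant in time. It takes the value $n\in\{n_0,2n_0,4n_0,\dots\}$ with probability $w_n=(1-2^{-\theta'})(n/n_0)^{-\theta'}$.
\item The coordinate $x_3\in\mathbb Z$ starts from $0$, and jumps by $\pm1$ with intensity $x_2(1\pm y/2)$.
\end{itemize}
The costs are
\[
f=-x_1(t^-),\qquad h=b_{x_2}\one_{\{x_3(1)\ge x_2^\alpha\}},\qquad b_n:=16\,n_0\,n^{\alpha-1}/w_n .
\]

The intensities are affine in $y$, and $|\partial_y\lambda_j|\le\lambda_j$. Given $x_2=n$, the number of jumps is stochastically dominated by a Poisson variable of mean $2n+2$. So (A1) and (A3) hold, and the moment of $N$ of order $\theta$ is bounded over all controls.

For $r<\infty$, the sum $\sum_nw_nb_n^r$ is a multiple of $\sum_nn^{(\alpha-1)r+\theta'(r-1)}$. This converges, because the exponent is negative and $n$ runs through a geometric sequence. For $r=\infty$, the $b_n$ are bounded. Thus (A2) holds.

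\emph{The optimal control.} For any admissible pair,
\[
\dot m=-2m+2E[u(t)],\qquad m(0)=0 .
\]
Hence $\mu:=\int_0^1m\,dt$ lies in $[0,1/2]$, and it vanishes only if $u=0$ a.e.

Given $x_2=n$, the variable $x_3(1)$ is the difference of two independent Poisson variables with means $n(1\pm\mu/2)$. Its mean is $n\mu$ and its variance is $2n$. Let $\pi_n(\mu)$ be the probability that it is at least $n^\alpha$. Then
\[
J=-\mu+16\,n_0\sum_nn^{\alpha-1}\pi_n(\mu).
\]
Each $\pi_n$ is nondecreasing. For large $n_0$, Chebyshev's inequality gives $\pi_n(0)\le1/4$, and $\pi_n(\mu)\ge3/4$ whenever $\mu\ge2n^{\alpha-1}$.

Given $\mu>0$, take the smallest $n$ in the sequence with $\mu\ge2n^{\alpha-1}$. The corresponding term of $J$ exceeds its value at $\mu=0$ by at least $8n_0n^{\alpha-1}$. This is at least $2\mu$, because either $n=n_0$, or $\mu<2(n/2)^{\alpha-1}\le4n^{\alpha-1}$. Therefore
\[
J(u,m)\ge J(0,0)+\mu .
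\]
So $\bar u=0$, $\bar m=0$ is the only optimal pair, up to null sets.

\emph{The adjoint equation.} For any $\eta\in\mathcal L^1$, formula \eqref{Xi} gives
\[
\Xi=h+\int_0^1(\eta(t)-1)\,x_1(t)\,dt .
\]
Under $\bP$, the process $x_1$ is independent of $(x_2,x_3)$. So $q^\Xi=q^h$ on the transitions of $x_3$, and these are the only transitions on which $\sigma\ne0$. Equation \eqref{zeta} therefore has the unique solution $\eta\equiv c$, where
\[
c=8n_0\sum_nn^\alpha\,\bP\big(x_3(1)\in\{\lceil n^\alpha\rceil-1,\lceil n^\alpha\rceil\}\,\big|\,x_2=n\big).
\]
Chernoff's bound gives
\[
0\le c\le8n_0\sum_nn^\alpha\exp\Big(-\frac{(n^\alpha-1)^2}{8n}\Big)<1
\]
when $n_0$ is large. All the products $\sigma_jq_j^h$ are nonnegative, so the mean-field term converges absolutely. Thus \eqref{adjoint} has exactly one solution.

For $s\ge t$ we have $\bE[x_1(s)\,|\,\F_t]=e^{-2(s-t)}x_1(t)$. The component of $q$ for a change of sign is therefore $-(1-c)(1-e^{-2(1-t)})\,x_1(t^-)$. It follows that
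\[
H(t,v)-H(t,\bar u(t))=v\,(1-c)\big(1-e^{-2(1-t)}\big)>0,\qquad v>0,\ t<1 .
\]
The optimal control is the strict minimizer of the Hamiltonian.

For $r=\infty$, the functions $\kappa$, $f$ and $h$ are bounded. With $\bl$ as reference intensity, so are all entries of the matrices $\ell$ and $\partial_y\ell$ of \cite{CT}. The failure comes from rare paths with many jumps. They contribute little to the linearized cost, but dominate the true increment of the cost.

\subsection*{Example 2. Chains of linear growth}

Let the state space be a subset of $\mathbb Z^d$, and let the jumps have size at most $c_0$. Put $|x|_t:=\sup_{s\le t}|x(s)|$. For each $v$, for $y\in K_t$ and for the actions $\bar u(t)$ and $v$, assume that
\[
|\lambda|+\|\kappa(x(t))\|+|f|+\|f_y\|\le C(1+|x|_t),\qquad|h|+\|h_y\|\le C(1+|x|_T).
\]
Assume also (A3), and that $\rho$ is bounded. Then \emph{the SMP holds whenever $\xi$ has a moment of order $3/2$, and no lower order suffices.}

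Indeed, $W(t):=1+|x(0)|+c_0\sum_jN_j(t)$ dominates $1+|x|_t$. It jumps by $c_0$ with intensity at most $CW$. Stopping and Gronwall's lemma give non-explosion and
\[
E^{y,u}[W(T)^{3/2}]\le C'\,E^{y,u}[W(0)^{3/2}].
\]
This proves (A1), (A2) and \eqref{cond-delta} with $r=3/2$ and $\gamma=3$.

Conversely, let $\theta<3/2$ and take $r=3/2$ in Example 1. The initial law has a moment of order $\theta$, and the intensities have linear growth. So does $h$, because $b_n$ is a multiple of $n^{\alpha-1+\theta'}$ and $\alpha-1+\theta'<2(1-\alpha)<1$.

This class includes exchange dynamics that depend on the whole marginal law. Take $\kappa(i)=\delta_i$ with the norm $\|y\|=\sum_i(1+i)|y_i|$, and let $K$ be the set of probability vectors of finite norm. Let the chain move from $i$ to $i+1$ and to $i-1$ with intensities
\[
\sum_lk(l,i)\,y_l\qquad\text{and}\qquad v\,i+\sum_lk(i,l)\,y_l .
\]
Here $v\ge0$ is bounded, and $k$ is any kernel with $C^{-1}l(1+i)\le k(l,i)\le C\,l(1+i)$. If $\xi$ has a moment of order $3/2$ and a positive mean, then $\bE[x(t)]$ is positive and continuous on $[0,T]$. So $\rho$ is bounded, and the SMP holds with no regularity of the kernel.

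\subsection*{Example 3. The mean-field Schl\"ogl model}

Consider the nonlinear master equation of \cite{NP,FZ}, with a controlled removal rate. The chain jumps from $i$ to $i+1$ and to $i-1$ with intensities
\[
c_0+c_2\,i(i-1)+\beta y\qquad\text{and}\qquad(c_1+\beta)\,i+c_3\,i(i-1)(i-2)+v\one_{\{i\ge1\}} .
\]
All constants are positive, $\kappa(i)=i$, $K=[0,\infty)$ and $U=[0,v_{\max}]$. The initial law has moments of all orders. We minimize
\[
E\Big[\frac12\int_0^Tu(t)^2\,dt\Big]+\operatorname{Var}(x(T)),
\]
which corresponds to $h=(x(T)-y)^2$.

The cubic term dominates the others. So, for every $n$, the generator applied to $(1+i)^n$ is bounded above, uniformly in $v$ and in bounded $y$. By stopping, the chain does not explode, and all moments of $|x|_T$ are bounded uniformly over $y\in\cY$ and all controls. By compensation, so is the mean of $N$. Since $\rho\le\beta/c_0$, Theorem \ref{smp} applies with $r=2$. Every optimal control therefore satisfies
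\[
\bar u(t)=\min\big\{v_{\max},\,q_{x(t^-)-1}(t)^+\big\}\,\one_{\{x(t^-)\ge1\}} .
\]
For an optimal feedback $\bar u(t,i)$, we have $q_j(t)=V(t,x(t^-))-V(t,j)$, where
\begin{gather*}
V(t,i)=\bE\Big[\int_t^T\big(\tfrac12\bar u(s)^2+\eta(s)x(s)\big)\,ds+(x(T)-\bar m(T))^2\,\Big|\,x(t)=i\Big],\\
\eta(t)=\beta\,\bE\big[V(t,x(t)+1)-V(t,x(t))\big].
\end{gather*}

The same argument applies to a reaction network on $\mathbb Z_+^d$ with finitely many reactions that satisfies (A3). It is enough that the intensities, $\rho$, $\kappa$, the costs and their $y$-derivatives grow at most polynomially, that the frozen chains do not explode, and that all moments of $|x|_T$ are bounded over $y\in\cY$ and $u\in\U_v$. In that case $\bE[\cI_\delta]=\bE\int_0^T\sum_j\bl_j\rho_j^2\,dt$ is finite.

Finally, consider the simplified model of \cite[Example 3]{CT}, with nearest-neighbour jumps and a constant birth rate. The death rate is $(v+\beta y)\one_{\{i\ge1\}}$ with $v\ge0$, and the cost is $E[\frac12\int_0^Tu^2\,dt+x(T)]$. Suppose that $\xi$ has a moment of order $3/2$. We show that the control $\bar u(t)=\one_{\{x(t^-)\ge1\}}$ proposed there is not optimal.

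If it were, Example 2 would give $q_{x(t^-)-1}(t)=1$ a.e. on $\{x(t^-)\ge1\}$. Then $\eta(t)=-\beta\,\bP(x(t)\ge1)\le0$. Start two copies of the chain from $i$ and $i-1$ at time $t<T$, with common birth and death clocks. Let $d(s)$ be the probability that they have not met by time $s$. Let $\pi(s)$ be the probability that they are in the states $1$ and $0$; it is positive for $s>t$. Then $d'=-(1+\beta\bar m)\pi$ and $d(t)=1$. By \eqref{pq},
\begin{align*}
q_{i-1}(t)&=d(T)+\frac12\int_t^T\pi(s)\,ds+\int_t^T\eta(s)d(s)\,ds\\
&\le1-\int_t^T\Big(\frac12+\beta\bar m(s)\Big)\pi(s)\,ds<1 ,
\end{align*}
which is a contradiction.

\end{document}
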